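# Low-Rank Linearized SVM Without an Eigengap: Sharp Bounds on the Nyström Solution Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*— A kernel support vector machine (SVM) becomes a linear one on a rank-$k$ empirical kernel map. Lan *et al.* bounded the squared distance between the solutions trained on the optimal map and on a Nyström map. Their bound contains the discarded eigenvalues, so it stays positive even when the Nyström approximation is exact. We remove these eigenvalues from the bound without assuming an eigengap. For all but a fraction $\eta$ of the spectral cutoffs, the squared distance is $O(C^2n\mathcal E_f/\eta)$, where $C$ is the regularization parameter, $n$ is the sample size, and $\mathcal E_f$ is the Nyström error in Frobenius norm. For the spectral norm, the correct exponent is $2/3$. Both rates follow from one formula, which we prove optimal up to an absolute constant for every spectrum of the Nyström residual in the small-error regime. The exceptional cutoffs cannot be avoided. We also give a certificate that selects a good rank deterministically without forming the kernel matrix.**

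***Index Terms*— Low-rank approximation, Nyström method, perturbation bounds, support vector machine (SVM).**

## I. Introduction

The kernel support vector machine (SVM) [1] is a standard nonlinear classifier, and its main cost is the $n\times n$ kernel matrix $K$. The Nyström method [2] replaces $K$ by a matrix $\tilde K$ built from $m$ landmark points. Keeping $k\le m$ components of $\tilde K$ gives $k$ features on which a linear SVM can be trained.

Lan *et al.* [3], [4] asked how far this solution lies from the one trained on the $k$ leading components of $K$. We call the squared distance between the two weight vectors the *gap*. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$, and put $\mathcal E_f=\|K-\tilde K\|_F$ and $\mathcal E_2=\|K-\tilde K\|_2$. Theorem 1 of [3], stated for $m=k$, bounds the gap in terms of $e_f^{1/4}$ and $e_2$, where

$$e_f=\Big(\sum_{i>k}\lambda_i^2\Big)^{1/2}+\mathcal E_f,\qquad e_2=\lambda_{k+1}+\mathcal E_2 .$$

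It also has factors involving $k$, $\lambda_1$, and inverse eigenvalues. Duality arguments of the kind used in [5] and [6] improve this to $4C^2ne_2$, as we recall in Section II.

Both bounds have a floor set by the discarded eigenvalues, and no number of landmarks lowers it. The usual remedy is the Davis–Kahan theorem [7], which needs $\mathcal E_2$ to be small compared with the eigengap $\lambda_k-\lambda_{k+1}$. This is a severe requirement when $k$ is large.

In this paper, we determine the order of the gap at a typical rank, with no assumption on the spectrum or the landmarks. First, we prove a bound that involves neither the discarded eigenvalues nor an eigengap. For most cutoffs below a level $T$, the gap is at most of order

$$C^2n\,\min\big\{\mathcal E_f,\ T^{1/3}\mathcal E_2^{2/3}+\mathcal E_2\big\}.$$

Second, we show how to find and certify a good rank from the Nyström features and a bound on $\mathcal E_2$. Third, we prove a matching lower bound. It covers the dependence on $C$, on $T$, on the size of the exceptional set, and on the whole spectrum of $K-\tilde K$.

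## II. Low-Rank SVM as a Subspace Problem

Let $(x_i,y_i)$, $i\le n$, be the training data, with $y_i=\pm1$. Let $\kappa$ be a positive semidefinite kernel with feature map $\psi$. The $m$ landmarks are arbitrary, so cluster centers are allowed. Let $\mathcal H$ be the span of the mapped samples and landmarks, and let $P$ be the orthogonal projector onto the span of the mapped landmarks. Define $\Psi:\mathcal H\to\mathbf R^n$ by $(\Psi w)_i=\langle w,\psi(x_i)\rangle$. Then

$$K=\Psi\Psi^*,\qquad \tilde K=K_{rz}K_{zz}^\dagger K_{rz}^\top=\Psi P\Psi^*,\qquad E=K-\tilde K\succeq0,$$

where $K_{rz}$ and $K_{zz}$ are the sample–landmark and landmark–landmark kernel matrices. The SVM minimizes

$$\mathcal J(w)=\tfrac12\|w\|^2+L(\Psi w),\qquad L(f)=\min_b\ C\sum_i\big(1-y_i(f_i+b)\big)_+ . \tag{1}$$

Our upper bounds use only that $L$ is convex, nonnegative, and Lipschitz with constant $G=C\sqrt n$, and that $L(0)\le Cn$.

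*Proposition 1:* Let $V\subseteq\mathcal H$ be a subspace with orthogonal projector $\Pi$, and let $w_V$ minimize $\mathcal J$ over $V$. For every $v\in\mathcal H$,

$$\mathcal J(w_V)+\tfrac12\|v-w_V\|^2\le \mathcal J(v)+G\|\Psi(I-\Pi)v\|. \tag{2}$$

Moreover, $\|w_V\|^2\le Cn$, and $w_V=\Pi\Psi^*\beta$ for some $\beta$ with $\|\beta\|\le G$.

*Proof:* Strong convexity gives $\mathcal J(\Pi v)\ge\mathcal J(w_V)+\frac12\|\Pi v-w_V\|^2$. The Lipschitz property gives

$$\mathcal J(\Pi v)\le \mathcal J(v)-\tfrac12\|v-\Pi v\|^2+G\|\Psi(v-\Pi v)\|.$$

Pythagoras' theorem yields (2). Taking $v=0$ and using $\mathcal J(w_V)\ge\frac12\|w_V\|^2$ gives $\|w_V\|^2\le Cn$. The last claim is the optimality condition, with $-\beta\in\partial L(\Psi w_V)$. □

Let $(\lambda_i,u_i)$ and $(\tilde\lambda_i,\tilde u_i)$ be orthonormal eigenpairs of $K$ and $\tilde K$ in descending order. Ties are broken arbitrarily, and $\lambda_{n+1}=\tilde\lambda_{n+1}=0$. Weyl's inequality gives $\tilde\lambda_i\le\lambda_i\le\tilde\lambda_i+\mathcal E_2$. Write $K_k,\tilde K_k$ for the rank-$k$ truncations, and $Q_k,\tilde Q_k$ for the projectors onto the discarded eigenvectors. Put

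$$V_k=\operatorname{span}\{\Psi^*u_i:i\le k\},\qquad \tilde V_k=\operatorname{span}\{P\Psi^*\tilde u_i:i\le k\},$$

with projectors $\Pi_k,\tilde\Pi_k$ and minimizers $w_k,\tilde w_k$.

For positive eigenvalues, the vectors $\Psi^*u_i/\sqrt{\lambda_i}$ are orthonormal, and $\Psi$ maps them to $\sqrt{\lambda_i}u_i$. Likewise, the vectors $P\Psi^*\tilde u_i/\tilde\lambda_i^{1/2}$ are orthonormal and are mapped to $\tilde\lambda_i^{1/2}\tilde u_i$. Hence $w_k$ and $\tilde w_k$ are the linear SVM solutions on the optimal and the Nyström rank-$k$ maps. For $m=k$, $\tilde w_k$ is the model of [3].

We measure the gap $\|w_k-\tilde w_k\|^2$ in $\mathcal H$. This does not depend on a choice of bases, and it controls $\langle w_k-\tilde w_k,\psi(x)\rangle$ at every test point. If both solutions are written in $\mathbf R^k$ using the principal vectors of the two subspaces, their squared distance is at most twice the gap. Indeed, $(a-b)^2\le2(a^2+b^2-2ab\cos\theta)$ for $0\le\theta\le\pi/2$.

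*Proposition 2:* For every $k$ and every $a\in\mathbf R^n$,

$$\begin{aligned}\|\Psi(I-\tilde\Pi_k)\Psi^*a\|&\le\mathcal E_2\|a\|+\tilde\lambda_{k+1}\|\tilde Q_ka\|,\\ \|\Psi(I-\Pi_k)P\Psi^*a\|&\le\mathcal E_2\|a\|+\lambda_{k+1}\|Q_ka\|.\end{aligned} \tag{3}$$

*Proof:* The bases above give $\Psi\tilde\Pi_k\Psi^*=\tilde K_k$ and $\Psi(I-\Pi_k)=Q_k\Psi$. So the two vectors are $Ea+\tilde K\tilde Q_ka$ and $Q_k\tilde Ka=KQ_ka-Q_kEa$. □

The baseline mentioned in the introduction follows quickly. Apply (2) to $(V,v)=(V,w_{\mathcal H})$ and to $(\mathcal H,w_V)$, and add. This gives $\|w_V-w_{\mathcal H}\|\le G\|\Psi(I-\Pi)\|_2$. The right side is at most $G\sqrt{e_2}$ for both $V_k$ and $\tilde V_k$, so

$$\|w_k-\tilde w_k\|^2\le4C^2n(\lambda_{k+1}+\mathcal E_2). \tag{4}$$

We regard (4) as known, and it is the bound we improve.

## III. Solution Gap at a Typical Rank

Call $t$ a *cutoff for rank* $k\ge1$ if

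$$\tilde\lambda_{k+1}\le t<\lambda_k .$$

This holds, in particular, when $k$ is the number of eigenvalues of $\tilde K$ above $t$, or the number of eigenvalues of $K$ above $t$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $E$, continued by zeros, and let $\mathcal E_{(r)}=(\sum_{i\le r}\sigma_i^2)^{1/2}$. These norms increase from $\mathcal E_2$ to $\mathcal E_f$. For $0<\omega\le T$, put $B=\min\{Cn,C^2nT\}$, $\nu=\max\{1,\sqrt{CT}\}$, and

$$\Gamma(T,\omega)=B\,\inf_{r=1,2,\dots}\Big(\frac1r+\frac{\nu\,\mathcal E_{(r)}}{\omega}\Big). \tag{5}$$

Note that $B\nu=G\sqrt{BT}=C^2nT/\nu$.

*Theorem 1:* For any data, kernel, and landmarks, and any $0<\omega\le T$, there is a set $W\subset(0,T]$ of Lebesgue measure less than $\omega$ such that

$$\|w_k-\tilde w_k\|^2\le2000\,\Gamma(T,\omega)$$

for every rank $k$ that has a cutoff in $(0,T]\setminus W$.

*Corollary 1:* Let $T>0$ and $0<\eta\le1$. For all but a fraction $\eta$ of the cutoffs in $(0,T]$, the corresponding ranks satisfy

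$$\|w_k-\tilde w_k\|^2\le2000\,C^2n\,\min\Big\{\frac{\mathcal E_f}{\eta},\ \ 2T^{1/3}\Big(\frac{\mathcal E_2}{\eta}\Big)^{2/3}+\frac{\mathcal E_2}{\eta}\Big\}. \tag{6}$$

*Proof:* Take $\omega=\eta T$ and use $B\le B\nu\le C^2nT$. Letting $r\to\infty$ gives the first term. For the second, take $r=\lceil(\omega/\mathcal E_2)^{2/3}\rceil$ and use $\mathcal E_{(r)}\le\sqrt r\,\mathcal E_2$. □

We have not optimized the constants. When $m=k$, every $t<\lambda_k$ is a cutoff for $k$. Theorem 1 then holds without exception for $\omega=T\le\lambda_k$, and $T\to0$ recovers the order of (4). When $m>k$, the bound (6) keeps decreasing to zero as the landmarks improve, while (4) stops at $4C^2n\lambda_{k+1}$.

The proof follows the solution as the cutoff moves. The optimal objective is monotone in the cutoff. Near a typical cutoff, a shift by $h$ therefore moves the solution by only $O(\sqrt h)$. We split the solution into dyadic increments of this size and bound how much of them the other kernel map discards. Part 1 of the next lemma is the Davis–Kahan bound [7]. Part 2 sums it over all scales without a logarithmic loss.

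*Lemma 1:* Let $A,A'$ be symmetric matrices with $A-A'=X+Y$. Let $\mathcal U(s)$ be the span of the eigenvectors of $A$ with eigenvalues above $s$. Let $Q'(t)$ project onto the eigenvectors of $A'$ with eigenvalues at most $t$.

1. If $h>0$ and $d\in\mathcal U(t+h)$, then $\|Q'(t)d\|\le\|A-A'\|_2\|d\|/h$.
2. There is a function $S\ge0$ with $\int_{\mathbf R}S^2\le2\|X\|_F^2$ and the following property. Suppose $t$ is not an eigenvalue of $A'$, $h>0$, and $h_l=2^lh$. If $d_l\in\mathcal U(t+h_l)$ and $\|d_l\|^2\le h_l$ for all $l\ge0$, then
$$\Big\|Q'(t)\sum_ld_l\Big\|\le5S(t)+3.5\,\|Y\|_2/\sqrt h .$$

*Proof:* In this proof, $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$ denote the eigenpairs of $A$ and $A'$, and $\delta_{ij}=\lambda_i-\lambda_j'$. For a matrix $Z$ and $d\in\mathcal U(t+h)$, define

$$R_Zd=\sum_{\lambda'_j\le t<\lambda_i}\frac{u_j'^\top Zu_i}{\delta_{ij}}(u_i^\top d)\,u_j'=\int_0^\infty e^{x(A'-tI)}Q'(t)Ze^{-x(A-tI)}d\ \mathrm dx .$$

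The integral shows that $\|R_Zd\|\le\|Z\|_2\|d\|/h$. Since $u_j'^\top(A-A')u_i=\delta_{ij}u_j'^\top u_i$, we have $Q'(t)d=R_{A-A'}d=R_Xd+R_Yd$. This proves part 1.

Let $c_0=\sum_{l\ge0}2^{-l/2}=2+\sqrt2<3.5$. Then $\sum_l\|R_Yd_l\|\le c_0\|Y\|_2/\sqrt h$. For the terms in $X$, put $x_{ij}=u_j'^\top Xu_i$ and

$$S(t)^2=\sum_{\lambda_j'<t<\lambda_i}\frac{x_{ij}^2}{\sqrt{\delta_{ij}(t-\lambda'_j)}} .$$

Each term integrates to $2x_{ij}^2$, so $\int S^2\le2\|X\|_F^2$.

Fix $j$ with $g=t-\lambda_j'>0$. The weights $\pi_l=\min\{h_l/g,\,g/h_l\}^{1/2}$ sum to at most $2c_0$. Two applications of the Cauchy–Schwarz inequality give

$$\Big(u_j'^\top\sum_lR_Xd_l\Big)^2\le2c_0\sum_{i:\lambda_i>t}\frac{x_{ij}^2}{\delta_{ij}^2}\sum_{l:\,h_l<\lambda_i-t}\frac{h_l}{\pi_l}.$$

In the inner sum, both $g$ and $h_l$ are at most $\delta_{ij}$. Hence $h_l/\pi_l=\max\{g,h_l\}\sqrt{h_l/g}\le\delta_{ij}\sqrt{h_l/g}$, and the inner sum is at most $c_0\delta_{ij}^{3/2}/\sqrt g$. Summing over $j$ gives $\|\sum_lR_Xd_l\|^2\le2c_0^2S(t)^2\le25S(t)^2$. □

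For $s\ge0$, let $w(s)=w_j$, where $j$ is the number of eigenvalues of $K$ above $s$, and let $J(s)=\mathcal J(w(s))$. By Proposition 1, $w(s)=\Psi^*a(s)$ with $a(s)=(I-Q_j)\beta$. Define $\tilde w(s)=P\Psi^*\tilde a(s)$ and $\tilde J(s)$ in the same way from $\tilde K$. For $0<s\le s'$, Proposition 1 gives

$$\|a(s)\|^2\le\min\{G^2,Cn/s\},\qquad\|w(s)-w(s')\|^2\le2\big(J(s')-J(s)\big), \tag{7}$$

and the same holds with tildes. Both $J$ and $\tilde J$ are nondecreasing, right-continuous step functions. Put $F=J+\tilde J$ and

$$M(t)=\sup_{s\ge0,\ s\ne t}\frac{|F(s)-F(t)|}{|s-t|}. \tag{8}$$

*Lemma 2:* If $\alpha\ge2B/T$, then the set $\{t\in(0,T]:M(t)>\alpha\}$ has measure at most $4B/\alpha$.

*Proof:* Apply (2) with $v=w(0)$ and $w_V=w(s)$. The vector $(I-\Pi)v$ involves only eigenvalues at most $s$. So, with $x=\|w(0)-w(s)\|$,

$$J(s)-J(0)\le G\sqrt s\,x-x^2/2\le G^2s/2 .$$

Also $0\le J\le Cn$, and $\tilde J$ obeys the same bounds. Thus $F(s)-F(0)\le\min\{2Cn,G^2s\}$. For $t\le T$ and $s>2T$, the quotient in (8) is therefore at most $2B/T$.

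For $s\le2T$, the quotient is bounded by the uncentered maximal function of the measure $\mathrm dF$ on $(0,2T]$, which has mass at most $2B$. By the Hardy–Littlewood inequality on the line [8], the maximal function of a measure of mass $D$ exceeds $\alpha$ on a set of measure at most $2D/\alpha$. □

*Proof of Theorem 1:* Let $W$ be the set of cutoffs in $(0,T]$ of the ranks that violate the bound, and suppose that $|W|\ge\omega$.

Fix $r$ and let $h=\omega/r$. Write $E=X+Y$, where $X$ is the rank-$r$ truncation of $E$. Then $\|X\|_F=\mathcal E_{(r)}$ and $\|Y\|_2\le\mathcal E_{(r)}/\sqrt r$. Lemma 1 supplies functions $S$ and $\tilde S$ for the pairs $(K,\tilde K)$ and $(\tilde K,K)$. By Lemma 2 and Markov's inequality, each of the conditions

$$t>\omega/4,\qquad M(t)\le16B/\omega,\qquad S(t)^2+\tilde S(t)^2\le16\,\mathcal E_{(r)}^2/\omega \tag{9}$$

fails on a subset of $(0,T]$ of measure at most $\omega/4$. So some $t\in W$ satisfies all three and is not an eigenvalue of either matrix. Let $k$ be a violating rank with cutoff $t$, and write $M=M(t)$.

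*Step 1: the discarded parts.* With $h_l=2^lh$, we have $a(t+h)=\sum_{l\ge0}d_l$, where $d_l=a(t+h_l)-a(t+2h_l)$. The vector $d_l$ involves only eigenvalues above $t+h_l$. By (7),

$$t\|d_l\|^2\le\|\Psi^*d_l\|^2\le2\big(J(t+2h_l)-J(t)\big)\le4Mh_l . \tag{10}$$

Let $\Pi$ and $\tilde\Pi$ be the projectors that belong to $w(t)$ and $\tilde w(t)$. Put

$$\ell=\|\Psi(I-\tilde\Pi)w(t+h)\|,\qquad\tilde\ell=\|\Psi(I-\Pi)\tilde w(t+h)\|.$$

By (3), (10), and Lemma 1,

$$\ell\le\mathcal E_2\|a(t+h)\|+2\sqrt{tM}\,\big(5S(t)+3.5\,\mathcal E_{(r)}/\sqrt\omega\big).$$

By (7) and (9), $\|a(t+h)\|\le\sqrt{B/t}\le2\sqrt{BT}/\omega$. The same estimates hold with tildes. Therefore

$$G(\ell+\tilde\ell)\le\big(4+8(5\sqrt{32}+7)\big)\frac{G\sqrt{BT}\,\mathcal E_{(r)}}{\omega}\le290\,\frac{B\nu\,\mathcal E_{(r)}}{\omega}. \tag{11}$$

*Step 2: comparison of the two problems.* Two applications of (2) give

$$\tilde J(t)+\tfrac12\|w(t+h)-\tilde w(t)\|^2\le J(t+h)+G\ell,\qquad J(t)\le\tilde J(t+h)+G\tilde\ell .$$

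Adding them yields

$$\|w(t+h)-\tilde w(t)\|^2\le2Mh+2G(\ell+\tilde\ell). \tag{12}$$

*Step 3: passage to rank $k$.* We have $\lambda_k>t$ and $\lambda_{k+1}\le t+\mathcal E_2$. So $V_k$ and the subspace of $w(t+h)$ are nested, and both lie between the subspaces of $w(t+h+\mathcal E_2)$ and $w(t)$. By (2),

$$\|w_k-w(t+h)\|^2\le2M(h+\mathcal E_2).$$

Similarly, $\tilde\lambda_{k+1}\le t$ and $\tilde\lambda_k>t-\mathcal E_2$. So $\tilde V_k$ lies between the subspaces of $\tilde w(t)$ and $\tilde w((t-\mathcal E_2)_+)$, and $\|\tilde w_k-\tilde w(t)\|^2\le2M\mathcal E_2$. Together with (9), (11), and (12), this gives

$$\|w_k-\tilde w_k\|^2\le12M(h+\mathcal E_2)+6G(\ell+\tilde\ell)\le2000B\Big(\frac1r+\frac{\nu\,\mathcal E_{(r)}}\omega\Big).$$

Thus the smallest gap among the finitely many violating ranks obeys this bound for every $r$. It is then at most $2000\,\Gamma(T,\omega)$, a contradiction. □

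*Number of landmarks:* Suppose that $\lambda_j=\lambda_1j^{-p}$ with a fixed $p>1$. Let $T=\lambda_{k_0}$, where $2k_0\le n$. The ranks $k_0\le k<2k_0$ have disjoint intervals of cutoffs $[\lambda_{k+1},\lambda_k)$, each of length at least $p2^{-p-1}T/k_0$. If $\mathcal E_2\le T$, then 99% of these ranks have gap $O(C^2nT(\mathcal E_2/T)^{2/3})$.

For $\epsilon>0$ and $\delta<1/8$, ridge leverage score sampling achieves $\mathcal E_2\le\epsilon$ with probability $1-\delta$ using $O(d\log(d/\delta))$ landmarks, where $d=\sum_j\lambda_j/(\lambda_j+\epsilon)$ [9, Th. 3]. So $O(k_0\log k_0)$ landmarks reduce the gap to any fixed fraction of the floor in (4). In contrast, the condition $\mathcal E_2<\lambda_k-\lambda_{k+1}$ forces $m=\Omega(k_0^{1+1/p})$ under any sampling scheme, because $\mathcal E_2\ge\lambda_{m+1}$.

## IV. Certifying the Rank From the Nyström Features

Theorem 1 shows that a random cutoff is good with high probability. A good cutoff can also be recognized. Define $\tilde M(t)$ by (8) with $\tilde J$ in place of $F$. It is determined by at most $m$ linear SVM problems on the Nyström features.

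*Theorem 2:* Let $t>0$ satisfy $\tilde\lambda_{k+1}\le t<\tilde\lambda_k$, and let $\epsilon>0$ satisfy $\epsilon\ge\mathcal E_2$. For every $h\ge2\epsilon$,

$$\|w_k-\tilde w_k\|^2\le132\Big(\tilde M(t)\,h+\frac{C^2n\,t\,\epsilon^2}{h^2}+C^2n\,\epsilon\Big).$$

*Proof:* Write $\tilde M=\tilde M(t)$, $v=\tilde w(t+h)=P\Psi^*\tilde a$, and $x=\|w_k-v\|$. Write $w_k=\Psi^*a$ with $Q_ka=0$ and $\|a\|\le G$.

Split $\tilde a$ into increments $d_l$ as in (10), so that $t\|d_l\|^2\le4\tilde Mh_l$. Since $\lambda_{k+1}\le t+\epsilon\le t+h_l/2$, part 1 of Lemma 1 gives $\|Q_kd_l\|\le2\epsilon\|d_l\|/h_l$. Hence

$$t\|Q_k\tilde a\|\le\ell_0:=14\,\epsilon\,(t\tilde M/h)^{1/2},$$

and (3) gives $\|\Psi(I-\Pi_k)v\|\le2\epsilon G+\ell_0$.

Next, $\Pi_kv=\Psi^*a'$ with

$$a'=K_k^\dagger\tilde K\tilde a=\tilde a-Q_k\tilde a-K_k^\dagger E\tilde a .$$

Since $\lambda_k>t$, we get $t\|a'-\tilde a\|\le\ell_0+\epsilon G$ and $\sqrt t\,\|a-a'\|\le x$.

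Let $j$ be the number of eigenvalues of $\tilde K$ above $(t-h)_+$. Then $\tilde Q_j\tilde a=0$. Either $\tilde\lambda_{j+1}=0$, or Lemma 1 gives $\|\tilde Q_j(a-a')\|\le\epsilon\|a-a'\|/h$. In both cases, (3) yields

$$\|\Psi(I-\tilde\Pi_j)w_k\|\le2\epsilon G+\ell_0+\epsilon\sqrt t\,x/h .$$

Apply (2) to $(V_k,v)$ and to $(\tilde V_j,w_k)$, and add. With $Z=G^2t\epsilon^2/h^2$,

$$\tfrac12x^2\le2\tilde Mh+4G^2\epsilon+28(Z\tilde Mh)^{1/2}+\sqrt Z\,x .$$

By the arithmetic–geometric mean inequality, $x^2/4\le16\tilde Mh+15Z+4G^2\epsilon$. Finally, $\|v-\tilde w_k\|^2\le2\tilde Mh$ by (7), so the gap is at most $2x^2+4\tilde Mh$. □

Since $\tilde M\le M$, Lemma 2 provides $t\in[T/2,T]$ with $\tilde M(t)\le16C^2n$. If $\epsilon\le T$, then $h=2T^{1/3}\epsilon^{2/3}$ certifies a gap of $O(C^2nT^{1/3}\epsilon^{2/3})$ at this cutoff. Algorithm 1 summarizes both ways to select the rank. Its randomized option satisfies (6) with probability at least $1-2\eta$.

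**Algorithm 1** Linearized SVM With Cutoff Selection

*Input:* training data, kernel, $C$, landmarks, and a level $0<T<\tilde\lambda_1$.

1. Form the features $K_{rz}(K_{zz}^\dagger)^{1/2}$ and rotate them to their principal axes.
2. *Randomized option:* draw $t$ uniformly from $[T/2,T]$. *Certified option:* compute $\tilde J$ and take $t\in[T/2,T]$ with $\tilde M(t)\le16C^2n$.
3. Train a linear SVM on the axes with $\tilde\lambda_i>t$.

## V. A Matching Lower Bound

*Theorem 3:* Let $C>0$ and $0<\omega\le T/2$. Let $\sigma_1\ge\dots\ge\sigma_R>0$ satisfy $\nu\sigma_1\le\omega$. For infinitely many $n$, there are a training set with $\kappa(x_i,x_i)\le1$ and landmarks chosen from it such that the nonzero eigenvalues of $E$ are $\sigma_1,\dots,\sigma_R$ and

$$\|w_k-\tilde w_{k'}\|^2\ge10^{-5}\,\Gamma(T,\omega)$$

for every rank $k$ with a cutoff in $[T-\omega,T]$ and every rank $k'\ge1$.

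Three special cases show what this means.

- With $CT\le1$ and $R=1$, we have $\Gamma=C^2nT\mathcal E_f/\omega$. So the first rate in (6) is sharp.
- With $CT\le1$ and at least $(\omega/\mathcal E_2)^{2/3}$ eigenvalues, all equal, we have $\Gamma\ge C^2nT(\mathcal E_2/\omega)^{2/3}$. So the exponent $2/3$ is sharp, however the cutoff is selected in the window.
- With $R=1$ and $\omega=\nu\sigma_1$, we have $\Gamma=B$, however small $\sigma_1$ is. So exceptional cutoffs do occur.

*Proof:* Dividing the kernel by $T$ and multiplying $C$ by $T$ multiplies both sides by $T$. We may thus take $T=1$.

*Step 1: parameters.* Let $r\le R$ be the largest integer with $\nu\mathcal E_{(r)}/\omega\le1/r$, and put $\varepsilon=\mathcal E_{(r)}/\omega$. If $r<R$, evaluate (5) at $r+1$ and use $\mathcal E_{(r+1)}\le\sqrt2\,\mathcal E_{(r)}$. If $r=R$, let the index in (5) tend to infinity. In both cases,

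$$\Gamma\le3B\nu\varepsilon=3C^2n\varepsilon/\nu . \tag{13}$$

For $1\le i\le r$, define $\alpha_i>0$ by $\alpha_i^2=\lceil r\sigma_i^2/\mathcal E_{(r)}^2\rceil/(2r)$. These squares sum to less than one. Let $\alpha_0^2$ be the remainder, with $\alpha_0>0$. For $i\ge1$, we have $\alpha_i^2\ge1/(2r)\ge\nu\varepsilon/2$ and $\alpha_i\ge\sigma_i/(\sqrt2\,\mathcal E_{(r)})$.

Put $\Delta_i=3\alpha_i\sigma_i/\varepsilon$. Then $\Delta_i\le3\omega$ and $\sum_i\Delta_i\ge3\omega/\sqrt2>2\omega$. Put $\mu=1/(2\nu)$, and define $\theta_i,\gamma\in(0,\pi/4)$ by

$$\tan2\theta_i=\frac{\sigma_i}{\Delta_i}=\frac{\varepsilon}{3\alpha_i}\le\frac{2\alpha_i}{3\nu}<1,\qquad\sin^2\gamma=\frac{\varepsilon}{18\nu}. \tag{14}$$

Note that $\sin^2\theta_i\le\frac14\tan^22\theta_i\le\sin^2\gamma$.

*Step 2: the data.* Let $N>2R$ be a multiple of $r2^r$, and let $n=8N$. Take a group $\mathcal G_1$ of $N$ negative samples and two groups $\mathcal G_2,\mathcal G_3$ of $N$ positive samples each. The remaining $2N$ negative and $3N$ positive samples, called anchors, have zero features. Choose orthonormal vectors in $\mathbf R^n$ as follows.

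- Split $\mathcal G_1$ into sets $\mathcal A_0,\dots,\mathcal A_r$ of sizes $\alpha_i^2N$, and let $e_i=-\mathbf 1_{\mathcal A_i}/(\alpha_i\sqrt N)$.
- Assign each sign pattern $\chi\in\{\pm1\}^r$ to equally many samples of $\mathcal G_2$. Let $g_i$ equal $\chi_i/\sqrt N$ on $\mathcal G_2$ and zero elsewhere.
- Let $z_0=\mathbf 1_{\mathcal G_3}/\sqrt N$. Extend it by orthonormal vectors $z_1,\dots,z_R,z_1',\dots,z_r'$ supported on $\mathcal G_3$.

For $1\le i\le r$, form the orthonormal vectors

$$\begin{aligned}o&=\zeta e_0+\sqrt{1-\zeta^2}\,z_0, & p_i&=\mu e_i+\sqrt{1-\mu^2}\,z_i',\\ q_i&=\cos\gamma\,g_i+\sin\gamma\,z_i, & c_i&=\sin\gamma\,g_i-\cos\gamma\,z_i .\end{aligned}$$

Here $\zeta>0$ is so small that $\Lambda=1/(C\zeta^2)>4$ and $\alpha_0\sqrt{1-\zeta^2}/\zeta\ge5C\sqrt N$.

The samples are the rows of a matrix $\Psi$, with the linear kernel. Its first $m=3r+1$ columns are

$$\sqrt\Lambda\,o,\qquad2c_i,\qquad\sqrt{\tau_i+\Delta_i}\,p_i,\qquad\sqrt{\tau_i}\,q_i ,$$

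with $\tau_i$ chosen below. Its other columns are $\sqrt{\sigma_i/2}\,(p_i+q_i)$ for $i\le r$, and $\sqrt{\sigma_j}\,z_j$ for $r<j\le R$. For now, the landmarks are the first $m$ coordinate vectors. Then $E$ has the required spectrum.

On the plane of $p_i$ and $q_i$, the matrix $K$ has eigenvalues

$$\lambda_i^\pm=\tau_i+\tfrac12\Big(\Delta_i+\sigma_i\pm\sqrt{\Delta_i^2+\sigma_i^2}\Big),$$

with leading eigenvector $\cos\theta_i\,p_i+\sin\theta_i\,q_i$. The open intervals $(\lambda_i^-,\lambda_i^+)$ have lengths below $2$ and total length above $2\omega$. Choose the $\tau_i$ so that these intervals cover $[1-\omega,1+\omega]$ and $1/4<\lambda_i^-<3/2$. Then $\tau_i\ge\lambda_i^--\sigma_i/2>0$ and $\tau_i+\Delta_i\le\lambda_i^+<4$.

These conditions are open. So we may also require that each $\lambda_i^\pm$ be a simple eigenvalue of $K$, and that each $\tau_i$ and $\tau_i+\Delta_i$ be a simple eigenvalue of $\tilde K$.

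*Step 3: reduction of the loss.* Let $f$ be in the range of $\Psi$. As a function of $b$, the sum in (1) has slope at most $-3N+2N+N=0$ for $b<1$, and at least $2N-2N=0$ for $b>1$. So $b=1$ is optimal, and

$$L(f)=C\Big[4N+\sum_{j\in\mathcal G_1}(2+f_j)_++\sum_{j\in\mathcal G_2\cup\mathcal G_3}(-f_j)_+\Big].$$

Put $x_i=g_i^\top f$ and $H(x)=\frac12\mathbb E|\chi^\top x|$, with $\chi$ uniform on $\{\pm1\}^r$. Then

$$L(f)\ge L^\flat(f):=6CN+C\sqrt N\Big(H(x)-\sum_{i=0}^r\alpha_ie_i^\top f\Big), \tag{15}$$

with equality if $f\ge-2$ on $\mathcal G_1$ and $f\ge0$ on $\mathcal G_3$. Hölder's inequality and $\mathbb E(\chi^\top x)^4\le3\|x\|^4$ give the Khintchine bounds

$$\|x\|/(2\sqrt3)\le H(x)\le\|x\|/2 .$$

Fix $k$ with $\lambda_k\ge1-\omega$ and $\lambda_{k+1}\le1+\omega$. Every rank with a cutoff in $[1-\omega,1]$ has this property. Such a rank retains $o$ and all the $c_i$. With $L^\flat$ in place of $L$, the minimizer over $V_k$ is $\Pi_k\Psi^*\beta$, with output $f=K_k\beta$, where

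$$\beta=C\sqrt N\Big(\sum_{i=0}^r\alpha_ie_i-\sum_{i=1}^r\xi_ig_i\Big),\qquad\xi\in\partial H(x),\qquad\|\xi\|\le\tfrac12 .$$

Over $\tilde V_{k'}$, the choice $\xi=0$ satisfies the optimality condition. Indeed, $\tilde K_{k'}\beta$ is then a combination of $o$ and the $p_i$, so $x=0$.

We check that equality holds in (15) at both minimizers, so that they equal $w_k$ and $\tilde w_{k'}$. In both cases $o^\top f=\alpha_0\sqrt N/\zeta$, which gives $f=-1$ on $\mathcal A_0$. The part of $f$ orthogonal to $o$ has norm at most $4\|\beta\|\le5C\sqrt N$. By the choice of $\zeta$, it follows that $f\ge0$ on $\mathcal G_3$.

For $i\ge1$, we have $0\le p_i^\top K_kp_i\le4$ and, by (14), $0\le p_i^\top K_kq_i\le2\sin2\theta_i\le4\alpha_i/(3\nu)$. The same bounds hold for $\tilde K_{k'}$. So on $\mathcal A_i$,

$$|f_j|=\frac{\mu\,|p_i^\top f|}{\alpha_i\sqrt N}\le C\mu\Big(4\mu+\frac2{3\nu}\Big)=\frac{4C}{3\nu^2}<2 .$$

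*Step 4: the gap.* We claim that $\|\xi\|\ge1/24$ for the solution $w_k$. If $x\ne0$, then $\xi^\top x=H(x)$ gives $\|\xi\|\ge1/(2\sqrt3)$.

Suppose that $x=0$. The interval $[\lambda_{k+1},\lambda_k]$ meets $[1-\omega,1+\omega]$. So for some $i$, the eigenvalue $\lambda_i^+>1/2$ is retained while $\lambda_i^-$ is discarded. Since $g_i=\cos\gamma\,q_i+\sin\gamma\,c_i$, the equation $g_i^\top K_k\beta=0$ reads

$$\xi_i=\frac{\lambda_i^+\mu\,\alpha_i\sin\theta_i\cos\theta_i\cos\gamma}{\lambda_i^+\sin^2\theta_i\cos^2\gamma+4\sin^2\gamma}.$$

By (14), $\alpha_i\sin\theta_i\cos\theta_i\ge\varepsilon/(6\sqrt2)$ and $\cos\gamma\ge1/\sqrt2$. So the numerator is at least $\varepsilon/(48\nu)$. The denominator is at most $8\sin^2\gamma<\varepsilon/(2\nu)$. This proves the claim.

The coordinate of $w_k$ that belongs to the column $2c_j$ is $2c_j^\top\beta=-2C\sqrt N\xi_j\sin\gamma$. The same coordinate of $\tilde w_{k'}$ is zero. By (13),

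$$\|w_k-\tilde w_{k'}\|^2\ge4C^2N\sin^2\gamma\,\|\xi\|^2\ge\frac{C^2n\varepsilon}{20736\,\nu}\ge\frac{\Gamma}{62208}. \tag{16}$$

*Step 5: landmarks in the sample.* Give $m$ of the anchors the first $m$ coordinate vectors, scaled by $\delta>0$, as features. Use these anchors as the landmarks. Neither $P$ nor $E$ changes.

Suppose the bound $10^{-5}\Gamma$ failed along a sequence $\delta\to0$. We may assume $k'\le m$, since larger ranks give the same subspace. Pass to a subsequence on which $k$ and $k'$ are constant and the eigenbases converge. The retained eigenvalues stay away from zero, so the projectors converge. Each solution minimizes $\frac12\|w\|^2+L(\Psi\Pi w)$ over $\mathcal H$, so the solutions converge by strong convexity. The limit has $\lambda_k\ge1-\omega$ and $\lambda_{k+1}\le1+\omega$, and it contradicts (16). Hence a small $\delta$ works.

Finally, repeat every sample $q$ times and divide all features by $\sqrt q$. The nonzero spectra are unchanged, while $n$, $\Gamma$, and the gap are multiplied by $q$. For all large $q$, we have $\kappa(x_i,x_i)\le1$. □

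## VI. Related Methods

### A. Kernel Perturbation Bounds

Cortes *et al.* [10] bound the change of an SVM prediction by the fourth root of the spectral kernel error. Yang *et al.* [5] study Nyström learning through duality. Lacotte and Pilanci [6] obtain a squared recovery error that is linear in the spectral residual for nonsmooth objectives. Proposition 1 and (4) belong to this line of argument. Della Vecchia *et al.* [11] bound the excess risk for Lipschitz losses. These works compare with the untruncated problem, which is why the discarded eigenvalues appear when they are applied to two rank-$k$ maps. Table I summarizes the comparison.

**TABLE I.** Dependence of the Gap on the Nyström Error

| Bound | Dependence | Floor | Scope |
|---|---|---|---|
| Lan *et al.* [3] | through $e_f^{1/4}$ and $e_2$ | yes | $m=k$ |
| Baseline (4) | $\lambda_{k+1}+\mathcal E_2$ | yes | every rank |
| Via Davis–Kahan [7] | through $\mathcal E_2/(\lambda_k-\lambda_{k+1})$ | no | needs an eigengap |
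| Theorem 1 | $\inf_r\{T/r+\mathcal E_{(r)}/\eta\}$ | no | all but a fraction $\eta$ of cutoffs |

### B. Principal Component Regression

Approximate principal components have been studied for least squares under an eigengap [12], [13]. The closest work without an eigengap is that of Allen-Zhu and Li [14], who compare regression errors at a shifted threshold. We borrow the idea of shifting the threshold. Our results bound the distance between the solutions at the same rank, for a nonsmooth loss. Averaging spectral projections over the threshold goes back to Connes [15].

### C. Closeness of the Truncated Matrices

Theorem 1 cannot be obtained by first showing that $K_k$ and $\tilde K_k$ are close. Let $\tilde K$ and $E$ be block diagonal, with $2\times2$ blocks $\operatorname{diag}(\tau+\epsilon,\tau)$ and $\frac\epsilon2\mathbf 1\mathbf 1^\top$. Let $\tau$ run over a grid of spacing $1.1\epsilon$ in $[T/4,2T]$, with $\epsilon$ small.

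Every $k$ with $\lambda_k\in[T/2,T]$ splits a block of $K$. The off-diagonal entry of $K_k$ in that block exceeds $T/6$, while $\tilde K_k$ is diagonal. So $\|K_k-\tilde K_k\|_2>T/6$ at all these ranks. Yet $\mathcal E_2=\epsilon$, and by (6) the two SVM solutions approach each other at most cutoffs, relative to the scale $C^2nT$.

## VII. Conclusion

We bounded the gap between the optimal and the Nyström rank-$k$ SVM solutions by the single quantity (5), outside a set of cutoffs of prescribed size. The bound is linear in the Frobenius error, has exponent $2/3$ in the spectral error, and needs no eigengap. A deterministic rule finds a rank with the spectral rate. The lower bound matches whenever $\nu\mathcal E_2\le\omega\le T/2$, but it uses constructed data and landmarks. It remains open whether particular kernels and sampling schemes admit faster rates, and what the best constants are.
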